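# PID-like sliding-mode control with arbitrary stabilizing gains: the implicit discretization can fail, but a proper one exists

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability of the continuous PID-like sliding-mode controller is shown not to carry over to its implicit discretization. There are gains that stabilize the continuous loop for every disturbance slope below the integral gain, while, for a slope close to that gain and every sampling time, the sampled loop misses its sliding mode from an open set of initial states. The constant in its third-order output error is unbounded over such gains. A different, explicit discretization is then constructed for every homogeneous state feedback with one integrator that stabilizes an integrator chain of any length under Lipschitz matched disturbances. It keeps the gains and the single controller state. If its one parameter is large enough, it reaches a deadbeat regime in finitely many steps for every sampling time, attains the optimal accuracy orders with constants independent of the gains, and is free of discretization chattering. It retains the homogeneous error orders under delays, lags, noise and every constant input gain that the continuous loop tolerates.

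## 1. Introduction

Continuous higher-order sliding-mode controllers reject Lipschitz disturbances exactly by placing their discontinuity behind an integrator. The super-twisting controller is the simplest example. For relative degree two, the class contains the continuous terminal controller (Kamal et al., 2016), the continuous twisting controller (Torres-González et al., 2017) and the PID-like controller (Pérez-Ventura et al., 2021). Mercado-Uribe and Moreno (2020) treat arbitrary relative degree.

The explicit Euler discretization of these controllers keeps their accuracy orders (Levant, 2005) but generally chatters. The usual remedy is the implicit Euler step (Acary and Brogliato, 2010), for which Efimov et al. (2017) give sufficient convergence conditions. Seeber and Andritsch (2025) matched this step to the sampled plant for the super-twisting controller, and Zapf et al. (2026a) did so for the PID-like controller. Both global proofs, like that of Brogliato et al. (2020), need a Lyapunov function with convex sublevel sets. For the PID-like controller, such a function was certified by computer for two families of gains. Zapf et al. (2026b) automate the search for Lyapunov functions and can impose convexity, but an unsuccessful search is inconclusive.

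Other discretizations alter the law near the origin (Hanan et al., 2021) or remove discretization chattering from sliding-mode controllers of arbitrary order (Andritsch et al., 2024). Polyakov et al. (2023) preserve finite-time stability for a family of static homogeneous feedbacks without disturbances; their static scheme does so globally under a condition that is checked numerically.

Two questions remain. Is convexity only a device of the proof, so that the implicit PID-like controller works for all gains that work in continuous time? If not, is continuous-time stability enough for some other discretization of the same structure? This paper answers both.

The first answer is negative (Theorem 1). For certain stabilizing gains, a triangular disturbance whose slope is close to the integral gain keeps the controller of Zapf et al. (2026a) away from its sliding mode forever. The output error, at most $\frac78\Delta T^3$ for the certified gains, can exceed any prescribed multiple of $\Delta T^3$, where $\Delta$ is the slope bound and $T$ the sampling time. For these gains and this slope, no certificate with convex sublevel sets exists. The proof is analytic.

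The second answer is positive for every relative degree and every stabilizing homogeneous state feedback with one integrator (Theorem 2). It suffices to change the explicit Euler law inside a box of size $O(T)$ in the homogeneous norm. The change does not depend on the original controller, except through a lower bound on one parameter. Uniting a local and a global controller is a classical problem, which under partial measurement is solved with additional hybrid states (Prieur and Teel, 2011). Here no state is added, although the switch cannot see whether the integrator already cancels the disturbance. Because the change is local, errors stay bounded under delays and lags (Theorem 3), whereas Zapf et al. (2026a) report divergence of their controller under a delay of one sample.

Section 2 states the problem and Section 3 the main results. Section 4 constructs the counterexample, Section 5 proves capture and accuracy, and Section 6 treats model errors. Section 7 concludes.

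*Notation.* Write $\lfloor z\rceil^p=|z|^p\operatorname{sgn}z$ for $p>0$. The set-valued sign is $\lfloor z\rceil^0$, with $\lfloor0\rceil^0=[-1,1]$, and $\operatorname{sat}_L$ is the projection onto $[-L,L]$. The Euclidean norm is $|\cdot|$.

## 2. Motivation and problem statement

Consider the chain of $n\ge1$ integrators
$$\dot x_i=x_{i+1}\quad(i<n),\qquad \dot x_n=u+\phi, \tag{1}$$
where $\phi$ is Lipschitz with $|\dot\phi|\le\Delta$ and has no amplitude bound. The whole state is sampled at $t_k=kT$, and $u(t)=u_k$ on $[t_k,t_{k+1})$.

The state $x_i$ has the weight $r_i=n+2-i$. Put $D(\gamma)x=(\gamma^{r_i}x_i)_i$ and $\|x\|=\max_i|x_i|^{1/r_i}$. For $\zeta=(x,w)\in\mathbb R^{n+1}$, put $D(\gamma)\zeta=(D(\gamma)x,\gamma w)$ and $\|\zeta\|=\max\{\|x\|,|w|\}$.

### 2.1. Homogeneous controllers with integral action

The continuous controllers under study are
$$u=v+\kappa,\qquad \dot v=\psi,\qquad(\kappa,\psi)\in H(x). \tag{2}$$
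The map $H$ is upper semicontinuous, has nonempty compact convex values in $\mathbb R^2$, and satisfies $H(D(\gamma)x)=\operatorname{diag}(\gamma,1)H(x)$ for $\gamma>0$. Hence $|\kappa|\le C\|x\|$ and $|\psi|\le C$ for some $C$. The controllers in the first paragraph of Section 1 have this form. The PID-like controller is the case $n=2$ with
$$\kappa=-k_1\lfloor x_1\rceil^{1/3}-k_2\lfloor x_2\rceil^{1/2},\qquad\psi\in-k_3\lfloor x_1\rceil^0. \tag{3}$$

With $w=v+\phi$, the closed loop is the inclusion $\dot\zeta\in\mathcal F(\zeta)$ given by
$$\dot x_i=x_{i+1}\quad(i<n),\qquad(\dot x_n-w,\ \dot w)\in H(x)+\{0\}\times[-\Delta,\Delta]. \tag{4}$$
It is homogeneous of degree $-1$.

**Assumption 1.** The origin of (4) is globally asymptotically stable for all solutions.

By the converse theorem for homogeneous inclusions (Bernuau et al., 2014), Assumption 1 implies that (4) has a smooth homogeneous strict Lyapunov function. A multiple of a power of it is a continuous positive definite function $V$, smooth off zero, with
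$$V(D(\gamma)\zeta)=\gamma V(\zeta),\qquad\nabla V(\zeta)^\top f\le-1\quad(\zeta\ne0,\ f\in\mathcal F(\zeta)). \tag{5}$$
Its sublevel sets need not be convex.

### 2.2. Proper discretizations

A discretization of (2) is called *proper* here if it has two properties.

1. Every disturbance with slope at most $\Delta'\le\Delta$ gives $|x_i(t)|\le C\Delta'T^{r_i}$ after a finite time, with $C$ independent of $T$, the disturbance and the initial state. In particular, constant disturbances are rejected exactly.
2. The undisturbed loop is asymptotically stable, that is, free of discretization chattering (Andritsch et al., 2026).

No causal controller improves these orders. Indeed, continuing a disturbance from $t_k$ with the slope $\Delta$ or $-\Delta$ leaves $u_k$ unchanged and gives values of $x_i(t_{k+1})$ that differ by $2\Delta T^{r_i}/r_i!$. The worse sign can be chosen at every step. Seeber and Andritsch (2025) and Zapf et al. (2026a) give sharper forms of this argument for $n=1$ and $n=2$.

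### 2.3. The implicit PID-like controller

Let $\bar\phi_k$ be the average of $\phi$ over $[t_k,t_{k+1}]$. The controller of Zapf et al. (2026a) reconstructs $\bar\phi_{k-1}$ exactly from the samples and computes
$$\begin{aligned}
a_{k+1}&=a_k+Tb_{k+1},\qquad v_{k+1}\in v_k-Tk_3\lfloor a_{k+1}\rceil^0,\\
b_{k+1}&=b_k+T\bigl(-k_1\lfloor a_{k+1}\rceil^{1/3}-k_2\lfloor b_{k+1}\rceil^{1/2}+v_{k+1}+\bar\phi_{k-1}\bigr),\\
u_k&=(a_{k+1}-x_{1,k})/T^2-3x_{2,k}/(2T)-\bar\phi_{k-1}.
\end{aligned} \tag{6}$$
It starts from $a_0=x_{1,0}+Tx_{2,0}/2$, $b_0=x_{2,0}$ and $\bar\phi_{-1}=0$.

Three facts from Sections 2, 4 and 5 of that paper hold for all positive gains. The step (6) has a unique solution. With $q_k=v_k+\bar\phi_{k-2}$, the triple $(a_k,b_k,q_k)$ follows the implicit Euler scheme of (3)–(4). Finally,
$$\bigl|x_{1,k}-(a_k-Tb_k/2)\bigr|\le\tfrac78\Delta T^3\qquad(k\ge3). \tag{7}$$
The discrete-time sliding mode is $a_k=b_k=q_k=0$. It is proved there to be reached for two gain families and $\Delta\le k_3/2$.

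## 3. Main results

### 3.1. Loss of the discrete-time sliding mode

**Theorem 1 (Failure of the implicit discretization).** For every $C>0$ there are positive gains $k_1,k_2,k_3$ and a slope $\Delta\in(0,k_3)$ with the following properties.

(i) The continuous loop (3)–(4) is globally finite-time stable for every slope bound smaller than $k_3$.

(ii) For every $T>0$ there are a triangular wave $\phi$ with slopes $\pm\Delta$ and a nonempty open set of initial values $(x(0),v_0)$ for which the controller (6) gives $a_k\ne0$ for all $k$ and
$$\limsup_{k\to\infty}|x_{1,k}|\ge C\Delta T^3.$$

(iii) For the slope bound $\Delta$, the loop (3)–(4) has no strict Lyapunov function with convex sublevel sets.

In (iii), a strict Lyapunov function is continuous, positive definite and locally Lipschitz off zero, and each of its Clarke gradients at $\zeta\ne0$ has a negative scalar product with each element of $\mathcal F(\zeta)$. It need not be homogeneous.

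The constructed gains have $k_2^2\gg k_3$, and $\Delta$ is close to $k_3$. The theorem therefore does not affect the certified designs of Zapf et al. (2026a), and it makes no claim about the undisturbed loop.

### 3.2. The proposed controller

*Deadbeat coordinates.* Let $(A,B)$ be the zero-order-hold model of (1) for $T=1$. Thus $A_{ij}=1/(j-i)!$ for $j\ge i$, the other entries vanish, and $B_i=1/(n+1-i)!$. The pair is controllable, so there is a unique row $P$ with $PA^jB=0$ for $0\le j<n-1$ and $PA^{n-1}B=1$. For $\chi\in\mathbb R^n$, define
$$\xi_i=PA^{i-1}\chi\quad(1\le i\le n),\qquad U_0=-PA^n\chi. \tag{8}$$
The map $\chi\mapsto\xi$ is invertible. Since $(A-I)^n=0$, the quantity $-U_0$ is a linear combination of the $\xi_i$ whose coefficients sum to one. For a parameter $R\ge1$, let
$$\Omega=\{\chi:\ |\xi_i|\le r_iR^5\text{ for all }i\}.$$

**Algorithm 1 (Proposed controller).** Choose any $v_0$. At each sample:

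1. Measure $\hat x_k=x(t_k)+\nu_k$, where $\nu_k$ is the noise, and put $\chi_k=D(T)^{-1}\hat x_k$.
2. If $\chi_k\notin\Omega$, take any $(U,N)\in H(\chi_k)$.
3. If $\chi_k\in\Omega$, evaluate (8) at $\chi_k$ and take
$$N=R^{-3}U_0-\operatorname{sat}_R(\xi_n+R^{-3}U_0),\qquad U=U_0+N. \tag{9}$$
4. Apply $u_k=v_k+TU$ and store $v_{k+1}=v_k+TN$.

Outside the box, this is the explicit Euler discretization of (2). Near the origin, the saturation is inactive and (9) is the linear law
$$N=-\xi_n,\qquad U=U_0-\xi_n. \tag{10}$$
For $n=1$, this is the deadbeat branch of the controller of Seeber and Andritsch (2025). For $n=2$ and exact measurements, it reads
$$u_k=v_k-\frac{2x_{1,k}}{T^2}-\frac{2x_{2,k}}T,\qquad v_{k+1}=v_k-\frac{x_{1,k}+Tx_{2,k}/2}{T^2}.$$

*Role of the term $R^{-3}U_0$.* The state may enter the box while the unmeasured sum $v+\phi$ is too large for it to stay there. It could then leave and re-enter repeatedly. During such a motion the average of $u-v$ cancels $v+\phi$, so feeding a fraction of it into the integrator reduces $|v+\phi|$. The same feedback is used against windup in the conditioning technique (Hanus et al., 1987).

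### 3.3. Capture and accuracy

**Theorem 2 (Proper discretization for all stabilizing gains).** Let Assumption 1 hold and let $\bar\nu\ge0$. There are $R_0$ and $C$, depending only on $H$, $\Delta$ and $\bar\nu$, such that Algorithm 1 has the following properties for every $R\ge R_0$. They hold for every $T>0$, all initial values, every disturbance with $|\dot\phi|\le\Delta$ and all noise with $|\nu_{i,k}|\le\bar\nu T^{r_i}$.

(i) There is a least index $k_{\rm cap}$ from which on $\chi_k\in\Omega$ and (10) holds. It satisfies
$$t_{k_{\rm cap}}\le2V(\hat x_0,v_0+\phi(0))+CR^5T. \tag{11}$$

(ii) Suppose that $|\dot\phi|\le\Delta'$ and $|\nu_{i,k}|\le\nu'T^{r_i}$ from $t_{k_0}$ on, where $k_0\ge k_{\rm cap}$. Then, for $t\ge t_{k_0+n+1}$,
$$|x_i(t)|\le C_n(\Delta'+\nu')T^{r_i},\qquad|u(t)+\phi(t)|\le C_n(\Delta'+\nu')T,$$
where $C_n$ depends only on $n$. For $n=2$ and $\nu'=0$, moreover, $|x_{1,k}|\le\frac{23}{24}\Delta'T^3$ for $k\ge k_0+3$.

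(iii) Without disturbance and noise, the origin $(x,v)=0$ is Lyapunov stable and is reached in finitely many steps.

Algorithm 1 is thus proper. For the gains of Theorem 1, it replaces the unbounded error constant by $23/24$. The controller does not evaluate $V$, but the threshold $R_0$ depends on $V$ and is not computed here. The law is in general discontinuous on the boundary of $\Omega$.

### 3.4. Robustness and capture time

Suppose now that the plant receives $\int_{[0,\infty)}u(t-s)\,\mu(\mathrm ds)$ in place of $u(t)$. Here $\mu$ is a signed measure, and $u$ is bounded for $t<0$. Assume that
$$\int\mathrm d\mu=\beta,\qquad\int e^{s/\tau}\,|\mu|(\mathrm ds)\le M_0,\qquad T\le\tau,\qquad|\nu_{i,k}|\le\tau^{r_i}. \tag{12}$$
This covers an input gain $\beta$ together with delays and stable linear actuators on the time scale $\tau$.

**Theorem 3 (Inherited robustness).** Fix $R\ge1$, $\beta>0$ and $M_0$, and let Assumption 1 hold with $\beta H$ in place of $H$. There is a constant $C$ such that Algorithm 1 gives $|x_i(t)|\le C\tau^{r_i}$ after a finite time. This holds for all initial data, all disturbances with $|\dot\phi|\le\Delta$, and all $T,\tau,\mu,\nu_k$ satisfying (12).

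These are the orders known for homogeneous sliding-mode controllers under such perturbations (Levant, 2005; Levant and Fridman, 2010). Absence of chattering is not claimed under (12).

**Corollary 4 (Small sampling times).** In Theorem 2 without noise, fix $R$, $x(0)$, $v_0$ and $\phi$. Let $\Theta$ be the supremum of the settling times of the solutions of (4) from $(x(0),v_0+\phi(0))$. Then $\limsup_{T\downarrow0}t_{k_{\rm cap}}\le\Theta$.

## 4. Failure of the implicit step

The proof of Theorem 1 has four steps.

1. For large $k_2$, the worst half-turn of the continuous loop is found by quadrature (Section 4.1).
2. If this half-turn contracts, the continuous loop is stable (Section 4.2).
3. At the critical gain, the implicit step enlarges the half-turn to first order in the step size (Section 4.3).
4. A triangular wave repeats the enlarged half-turn forever (Section 4.4).

The first two steps adapt the majorant curves known for the super-twisting algorithm (Levant, 1998; Seeber and Horn, 2018). The mechanism behind the third is that the cube root makes the output slow down abruptly just before it crosses zero. A step evaluated at its end point underestimates the speed there, so the crossing is late and the integrator runs too long.

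Throughout this section,
$$k_1=c^{-1/3}/\varepsilon,\qquad k_2=k_3=1/\varepsilon,\qquad\Delta=d/\varepsilon,\qquad F(x)=\lfloor x/c\rceil^{1/3},$$
and $(x,y,w)$ stands for $(x_1,x_2,\varepsilon(v+\phi))$. The continuous loop is then
$$\dot x=y,\qquad\varepsilon\dot y=w-F(x)-\lfloor y\rceil^{1/2},\qquad\dot w\in-\lfloor x\rceil^0+[-d,d]. \tag{13}$$

### 4.1. The extremal curve

Let $\ell=6c\ge1$ and $Q(p)=p^3-p^2+\ell$, which is positive for $p\ge0$. Define
$$z(p)=\exp\Bigl(-\int_0^p\frac{t^2\,\mathrm dt}{Q(t)}\Bigr),\qquad\Lambda(p)=\exp\int_0^p\frac{2t\,\mathrm dt}{Q(t)},\qquad w=(1-p)z,\qquad s=pz.$$
Differentiation and the identity $3p^2=Q'+2p$ give
$$z^3=\frac{\ell}{Q\Lambda},\qquad\frac{\mathrm dw}{\mathrm dp}=-\frac{\ell z}Q,\qquad\frac{\mathrm d(s^2)}{\mathrm dp}=\frac{2z^2p(\ell-p^2)}Q. \tag{14}$$
As $p$ runs from $0$ to $\infty$, $w$ therefore decreases from $1$ to $-\rho$ and $s$ tends to $\rho$, where
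$$\rho^3=\ell\,e^{-2I(\ell)},\qquad I(\ell)=\int_0^\infty\frac{p\,\mathrm dp}{Q(p)}.$$

For $-\rho<w\le1$, put $\bar x(w)=cz^3$ and $\bar s(w)=s=F(\bar x(w))-w$. For $w\le-\rho$, put $\bar x(w)=\rho^2(w+\rho)/2$ and $\bar s(w)=\rho$. In both ranges,
$$\bar x'(w)=\bar s(w)^2/2. \tag{15}$$
The positive part of $\bar x$ is thus the trajectory of (13) with $\varepsilon=0$ and $\dot w=-2$ that starts at rest at $(x,w)=(c,1)$. If $\rho\le1$, then $0\le\bar s\le2$. By (14), $\bar s^2$ is absolutely continuous and unimodal, so its total variation is then at most $8$.

**Lemma 5 (Critical gain).** There is $\ell_*=6c_*\in(1,45/8)$ with $\rho=1$, and $\rho^3\le\ell/\ell_*$ for $1\le\ell\le\ell_*$. For $\ell=\ell_*$,
$$J:=\int_0^\infty\Lambda\,\frac{\mathrm d(s^2)}{\mathrm dp}\,\mathrm dp<0.$$

*Proof.* The function $I$ is continuous, positive and decreasing, so $\rho<1$ at $\ell=1$. For $\ell=45/8$, one has $Q=(p+\frac32)(p^2-\frac52p+\frac{15}4)$, and partial fractions give
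$$I=\frac2{13}\Bigl[\frac12\ln\frac35+\frac{15}{\sqrt{35}}\Bigl(\frac\pi2+\arctan\frac5{\sqrt{35}}\Bigr)\Bigr]<0.85.$$
Since $\ln(45/8)>1.72$, there $\rho>1$. This gives $\ell_*$, and the bound on $\rho^3$ follows from the monotonicity of $I$.

Now let $\ell=\ell_*$. By (14) and $z'=-zp^2/Q$,
$$\Lambda\frac{\mathrm d(s^2)}{\mathrm dp}=\frac{2\ell p(\ell-p^2)}{zQ^2}=\frac{\mathrm d}{\mathrm dp}\,\frac{(\ell-1)p^2+2\ell p+\ell}{zQ}-\frac{2\ell^2}{zQ^2}.$$
The differentiated fraction equals $1$ at $p=0$ and tends to $\ell-1$, because $pz\to1$. Hence
$$J=\ell-2-2\int_0^\infty\frac{(\ell/Q)^2}z\,\mathrm dp.$$
We have $z^3\le\ell/Q$ and $Q\le\ell+\max\{p-\frac13,0\}^3$. The last integral is therefore at least
$$\frac13+\ell^{1/3}\int_0^\infty\frac{\mathrm dt}{(1+t^3)^{5/3}}=\frac13+\ell^{1/3}\,\frac{\Gamma(4/3)^2}{\Gamma(5/3)}>\frac13+0.88\,\ell^{1/3}.$$
Thus $J<\ell-\frac83-1.76\,\ell^{1/3}$. The right-hand side is convex in $\ell$ and negative at $1$ and at $45/8$. ∎

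### 4.2. Stability of the continuous loop

**Proposition 6 (Stability for all slopes below $k_3$).** Let $\ell\ge1$, $\rho\ge5/6$ and $\theta:=\rho+400\varepsilon<1$. Then the origin of (13) is globally finite-time stable for every $0\le d<1$.

*Proof.* Note that $\varepsilon<1/2400$ and $c\ge1/6$. Let $\mathcal K$ be the set defined by
$$-\tfrac12\le w\le1,\qquad0\le x\le\bar x(w),\qquad-4\le y\le9,\qquad y\ge0\ \text{ if }w>\tfrac25.$$
Consider a solution that lies in $\mathcal K$ at $t_0$ and has $x>0$ on a maximal interval $(t_0,t_1)$. There $-2<\dot w\le d-1$.

*The solution stays near or below the curve.* As long as $w\ge-1$ and $F(x)\le3/2$, we have $-5/2\le w-F(x)\le1$, and hence $-25/4\le y\le9$. We claim that during this time
$$x\le\bar x(w)+126\varepsilon. \tag{16}$$
Consider an interval on which $x>\bar x(w)$, with equality at its start. On it, $F(x)-w\ge\bar s(w)$. Put $e=\max\{y+\bar s(w)^2,0\}\le13$. The signed square has the Lipschitz constant $6$ on $[-3,3]$, so wherever $e>0$,
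$$\varepsilon\dot y\le-\bigl(\lfloor y\rceil^{1/2}+\bar s\bigr)\le-e/6.$$
Thus $\dot e\le-e/(6\varepsilon)+|\frac{\mathrm d}{\mathrm dt}\bar s^2|$ almost everywhere. Since $w$ is monotone, integration gives $\int e\,\mathrm dt\le6\varepsilon(13+8)$. By (15),
$$\frac{\mathrm d}{\mathrm dt}\bigl(x-\bar x(w)\bigr)=y+\bar s^2|\dot w|/2\le e,$$
which proves (16).

From (16) and $x>0$ we get $F(x)^3\le1+756\varepsilon<27/8$ and $w>-\rho-252\varepsilon/\rho^2\ge-\theta>-1$. The two provisional bounds therefore persist on $(t_0,t_1)$, and $t_1-t_0\le2/(1-d)$.

*The end point has $w\le2/5$.* Otherwise $w>2/5$ throughout, so $y(t_0)\ge0$. Just before $t_1$ we have $y<0$; if $y(t_1)=0$, this follows from $\dot y(t_1)>0$. At the start of this last interval with $y<0$, one has $y=0$ and $\dot y\le0$, so $F(x)\ge w>2/5$. Once $F(x)\le2/5$, however, $\varepsilon\dot y\ge|y|^{1/2}$. Then $x$ can decrease by at most $\frac23\varepsilon\,9^{3/2}=18\varepsilon<c(2/5)^3$ before $y$ vanishes. It cannot reach zero, a contradiction.

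*Iteration.* At $t_1$, therefore,
$$x=0,\qquad-\tfrac{25}4\le y\le0,\qquad-\theta\le w\le\tfrac25.$$
Unless the state is zero, this zero of $x$ is isolated, since $y\ne0$ or $\dot y\ne0$. If $x$ turns negative, the reflected state lies in $D(\theta)\mathcal K$, because $\theta\ge5/6$. If $x$ turns positive again, then $y=0$ and $w>0$, and the state itself lies in $D(\theta)\mathcal K$. By symmetry and homogeneity, the argument repeats with sizes and durations that shrink by the factor $\theta$.

The argument applies, after a reflection if necessary, to every nonzero state with $|w|\le2/5$, $|y|\le4$ and $|x|\le\bar x(-2/5)$. Solutions from this neighborhood thus reach zero in bounded time and stay in a fixed bounded set until then. The same holds for all dilates. A solution leaving the origin would pass through arbitrarily small dilates, so none does. ∎

### 4.3. First-order effect of the implicit step

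For an integer $m$, let $h=2/(2m-1)$ and $W_j=1-(2j-1)h$ for $1\le j\le m$, so that $W_m=-1$.

**Lemma 7 (Late zero crossing).** There is $\omega_0>0$ with the following property. For every large $m$ there is $c\in[c_*-2\omega_0h,\ c_*-\omega_0h/2]$ such that the solution of
$$X_0=c,\qquad X_j=X_{j-1}+h\lfloor W_j-F(X_j)\rceil^2\quad(1\le j\le m) \tag{17}$$
is decreasing and ends at $X_m=h^{5/4}$.

*Proof.* Each step of (17) has a unique solution. By induction, $F(X_j)>W_j$, so the sequence decreases.

Read backwards with $Z_i=X_{m-i}$, (17) is the explicit Euler scheme
$$Z_{i+1}=Z_i+hf_c(ih,Z_i),\qquad f_c(t,Z)=\lfloor F(Z)+1-2t\rceil^2.$$
Start it from $Z_0=h^{5/4}$ with $c=c_*-\omega h$ and a fixed $\omega>0$. The aim is to achieve $Z_m=c$.

The reference solution is $Z(t)=\bar x(2t-1)$ for $c=c_*$. By (15), $\dot Z=\bar s^2=f_{c_*}(t,Z)$ on $[0,1]$, with
$$Z(0)=0,\qquad\dot Z(0)=1,\qquad Z(1)=c_*,\qquad\dot Z(1)=0.$$
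In particular, $Z(t)$ is bounded below by a positive multiple of $t$. The function $\ddot Z$ is integrable, and continuous on $(0,1]$. Along this solution, $\partial_Zf=4p/(\ell z)$ and $\mathrm dt=-\ell z\,\mathrm dp/(2Q)$. Hence
$$\exp\int_t^1\partial_Zf\,\mathrm dt'=\Lambda,\qquad\int_0^1\Lambda\ddot Z\,\mathrm dt=-J.$$

The errors $e_i=Z_i-Z(ih)$ satisfy $e_1=o(h)$ and, for $1\le i\le m-2$,
$$e_{i+1}=(1+h\alpha_i)e_i+h\,(f_c-f_{c_*})(ih,Z(ih))-\int_{ih}^{(i+1)h}\bigl((i+1)h-t\bigr)\ddot Z(t)\,\mathrm dt.$$
Here $\alpha_i$ is the difference quotient of $f_c(ih,\cdot)$ between $Z(ih)$ and $Z_i$. The inequality $a^2+ab+b^2\ge\frac34b^2$, applied to the cube roots, gives $0\le\alpha_i\le C(ih)^{-2/3}$ as long as $|e_i|\le1$. Thus $\sum_ih\alpha_i$ is bounded. The moduli of the two forcing terms sum to $O(h)$, so induction gives $e_i=O(h)$ uniformly in $i$.

Consequently $\alpha_i-\partial_Zf_{c_*}(ih,Z(ih))\to0$ uniformly for $ih$ bounded away from zero. With the integrable bound on $\alpha_i$, the products $\prod_{l=i+1}^{m-2}(1+h\alpha_l)$ converge uniformly to $\Lambda$. Summing the recursion yields
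$$\frac{e_{m-1}}h\to\omega K-\frac12\int_0^1\Lambda\ddot Z\,\mathrm dt=\omega K+\frac J2,\qquad K=-\int_0^1\Lambda\,\partial_cf\,\mathrm dt\ge0.$$
Finally, $(m-1)h=1-h/2$, so $Z((m-1)h)=c_*+o(h)$ and $Z_m-Z_{m-1}=o(h)$. Therefore
$$(Z_m-c)/h\to\omega(K+1)+J/2.$$
By Lemma 5, the limit changes sign at $\omega_0=-J/(2K+2)>0$. Since $Z_m$ is continuous in $c$, the intermediate value theorem between $\omega_0/2$ and $2\omega_0$ completes the proof. ∎

### 4.4. The persistent oscillation

*Proof of Theorem 1.* Take $m$ large, $c$ from Lemma 7 and $\varepsilon=h^{5/2}$. As $m\to\infty$, $\rho\to1$, and Lemma 5 gives $\rho\le1-\omega_0h/(6c_*)$. Proposition 6 thus applies and proves (i).

By homogeneity, it suffices to prove (ii) for $T=h$. The sequence $(x_j,y_j,w_j)=(a_j,b_j,\varepsilon q_j)$ then obeys
$$x_j=x_{j-1}+hy_j,\qquad h^{3/2}(y_j-y_{j-1})=w_j-F(x_j)-\lfloor y_j\rceil^{1/2}, \tag{18}$$
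$$w_j=w_{j-1}+h(\delta_j-\sigma_j),\qquad\sigma_j\in\lfloor x_j\rceil^0, \tag{19}$$
where $\delta_j=\varepsilon(\bar\phi_{j-2}-\bar\phi_{j-3})/h$. For prescribed $w_j$, (18) has a unique solution by monotonicity in $y_j$, and this solution depends continuously on the data.

*One half-turn.* Prescribe $w_j=W_j$ for $1\le j\le m$ and $w_j=-1$ for $j>m$, and start (18) at $(c,0)$. Then $|F(x_j)|\le2$ and $|y_j|\le9$ for all $j$, by induction. Indeed, $F(x_j)>2$ would give $y_j>0$ and then $y_{j-1}>h^{-3/2}>9$. Next, $y_j>9$ would give the two sides of the second equation opposite signs. The lower bounds are symmetric. It follows that
$$x_j=x_{j-1}+h\lfloor w_j-F(x_j)\rceil^2+O(h^{5/2}). \tag{20}$$
The map $x\mapsto x-h\lfloor w-F(x)\rceil^2$ has slope at least one, so the remainders are not amplified, and $x_j=X_j+O(h^{3/2})$ for $j\le m$. By Lemma 7, $x_j>0$ for $j\le m$, and $x_m<h/2$. For $j>m$, (20) shows that $x_j\ge0$ requires $x_{j-1}>h/2$. Hence $x_j<0$ for all $j>m$.

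The energy $\mathcal E=\varepsilon y^2/2+\int_{-c}^x(F+1)$ is convex, proper and positive definite about $(-c,0)$. For $w_j=-1$, convexity and (18) give
$$\mathcal E_j-\mathcal E_{j-1}\le\varepsilon y_j(y_j-y_{j-1})+hy_j\bigl(F(x_j)+1\bigr)=-h|y_j|^{3/2}.$$
Every solution therefore has $y_j\to0$, and then $x_j\to-c$ by (18). By Dini's theorem, the convergence is uniform on compact sets of initial values.

Small sublevel sets of $\mathcal E$ are invariant for $j>m$ and lie in $\{x<0\}$. Hence all solutions from a small closed disc $\mathcal B$ around $(c,0)$ have the signs found above. Choose the disc so that $x-hy/2\ge c/2$ and $x>0$ on it. Then choose $M>m$ such that all these solutions lie in the interior of $-\mathcal B$ at $j=M$.

*Repetition.* Define
$$\sigma_j=1\ \ (1\le j\le m),\qquad\sigma_j=-1\ \ (m<j\le M),\qquad\delta_1=0,\qquad\delta_j=-d\ \ (2\le j\le M),$$
and reverse all signs after every $M$ steps. The recursion in (19) then yields a $2M$-periodic sequence $w_j$. For $d=w_0=1$, it consists of the values prescribed above for $j\le M$, followed by their negatives.

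By continuity and compactness, the following holds for all $(d,w_0)$ near $(1,1)$. Every solution of (18) from $\mathcal B$ has $\operatorname{sgn}x_j=\sigma_j$ for $1\le j\le2M$ and is back in $\mathcal B$ at $j=2M$. It therefore solves (18)–(19) for all $j$ and never has $x_j=0$. Fix such a $d<1$.

*The disturbance.* Let $\phi$ be the triangular wave of period $2Mh$ with slope $-\Delta$ on $[-h,(M-1)h]$ and slope $\Delta$ on the other half-period. Choose its offset so that its average over $[-h,0]$ vanishes, in agreement with the initialization of (6). Its averages produce exactly the sequence $\delta_j$.

The map from $(x(0),v_0)$ to $(a_0,b_0,\varepsilon q_0)$ is an affine bijection, so an open set of initial values gives the above solutions. At the positive multiples $k$ of $2M$, (7) and $\Delta h^3\le h^{1/2}$ yield
$$\frac{x_{1,k}}{\Delta h^3}\ge\frac c{2h^{1/2}}-\frac78.$$
This exceeds the constant $C$ of the theorem for large $m$, which proves (ii).

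By Brouwer's theorem on $\mathcal B$, the implicit Euler scheme has a periodic orbit that avoids zero. A strict Lyapunov function with convex sublevel sets decreases strictly along every implicit Euler step with nonzero successor (Seeber and Andritsch, 2025, Lemma 6.2). This proves (iii). ∎

## 5. Global finite-step capture and accuracy

The proof of Theorem 2 has three steps. A state in the box is captured if the unmeasured variable $w$ is not too large (Lemma 8). Everywhere else, a bounded correction of $V$ decreases (Lemma 9). After capture, the loop is linear and nilpotent (Section 5.4). Constants $C$ and $O(\cdot)$ depend only on $H$, $\Delta$ and $\bar\nu$, and not on $R$.

### 5.1. Normalized recurrence

With $w_k=(v_k+\phi(t_k))/T$, integration of (1) over one interval gives
$$\chi^+=A\chi+B(w+U)+g,\qquad w^+=w+N+\delta. \tag{21}$$
Here $|\delta|\le\Delta$. The vector $g$ collects the noise at both ends of the interval and the variation of $\phi$ on it, so $|g|$ is at most $\Delta+\bar\nu$ times a constant depending on $n$. The sampling time no longer appears.

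Let $e_i=PA^{i-1}g$. For $\chi\in\Omega$, (8) and (9) give
$$\xi_i^+=\xi_{i+1}+e_i\quad(i<n),\qquad\xi_n^+=w+N+e_n=w^++e_n-\delta. \tag{22}$$
Let $E$ be a common bound for $|e_i|+|\delta|$, again proportional to $\Delta+\bar\nu$. On $\Omega$,
$$|\chi|+|U_0|+|U|\le C_1R^5,\qquad N=R^{-3}U+O(R),\qquad N=O(R^2), \tag{23}$$
with $C_1$ independent of $R$. Put $\mathcal C=\Omega\times[-R^5,R^5]$.

### 5.2. Capture inside the box

**Lemma 8 (Local capture).** For large $R$, every solution of (21) that starts in $\mathcal C$ has $\chi_k\in\Omega$ for all $k$ and satisfies (10) for all $k\ge n+2R^5+1$.

*Proof.* If $\chi\in\Omega$ and $|w|\le\frac32R^5$, then (22) and (23) give $|\xi_i^+|\le(r_i-1)R^5+E$ for $i<n$ and $|\xi_n^+|\le\frac32R^5+O(R^2)$. Hence $\chi^+\in\Omega$. The first $n$ steps change $w$ by $O(R^2)$, so both conditions hold up to $k=n$.

Let $k\ge n$, and let both conditions hold up to $k$. By (22), $|w_k-\xi_{n,k}|\le E$ and
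$$\xi_{i,k}=w_{k-n+i}+O(1)=w_k+O(R^2).$$
Since the coefficients of $-U_0$ sum to one,
$$R^{-3}U_0=-R^{-3}w_k+O(R^{-1}). \tag{24}$$

By (9), $w_k+N$ is the projection of $w_k-\xi_{n,k}$ onto the interval with center $w_k+R^{-3}U_0$ and radius $R$. By (24), the center has modulus at most $|w_k|+1$. Therefore
$$|w_{k+1}|\le\max\{E,\ |w_k|+1-R\}+E\le\max\{2E,\ |w_k|-1\}.$$
The induction continues, and $|w_k|\le2E$ from the stated index on. Then $|\xi_n+R^{-3}U_0|\le3E+1\le R$, and the saturation is inactive. ∎

### 5.3. Decrease outside the capture set

Choose $0<\vartheta\le1/2$ such that $|\kappa|\le|w|/2$ whenever $(\kappa,\psi)\in H(\chi)$ and $\|\chi\|\le2\vartheta|w|$. Let $\Psi(\chi,w)$ be smooth off zero and invariant under dilations, with $\Psi w\ge0$ and
$$\Psi=\partial_wV(0,w)\quad\text{if }\|\chi\|\le\vartheta|w|,\ w\ne0,\qquad\Psi=0\quad\text{if }\|\chi\|\ge2\vartheta|w|.$$
Such a cutoff exists because $\partial_wV(0,w)$ equals $V(0,1)$ for $w>0$ and $-V(0,-1)$ for $w<0$. With $S=\operatorname{sat}_{(C_1+2)R^5}$ and $\zeta=(\chi,w)$, define
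$$\widetilde V(\zeta)=V(\zeta)-R^{-3}\Psi(\zeta)S(\chi_n).$$
Then $|\widetilde V-V|\le CR^2$.

**Lemma 9 (Decrease).** For large $R$, every step of (21) from $\zeta\notin\mathcal C$ lowers $\widetilde V$ by at least $1/2$.

*Proof.* Put $\gamma=\|\zeta\|$, $\hat\zeta=D(\gamma)^{-1}\zeta$ and $\eta=D(\gamma)^{-1}(\zeta^+-\zeta)$. Outside $\mathcal C$, $\gamma$ tends to infinity with $R$, uniformly. In both cases below, $\eta$ is then small. Taylor's theorem near the compact set $\{\|\zeta\|=1\}$ gives
$$V(\zeta^+)-V(\zeta)=\gamma\nabla V(\hat\zeta)^\top\eta+O(\gamma|\eta|^2),\qquad\Psi(\zeta^+)-\Psi(\zeta)=O(|\eta|). \tag{25}$$
The increment of $\widetilde V$ is that of $V$ plus the two terms
$$G_1=-R^{-3}\Psi(\zeta)\bigl[S(\chi_n^+)-S(\chi_n)\bigr],\qquad G_2=-R^{-3}\bigl[\Psi(\zeta^+)-\Psi(\zeta)\bigr]S(\chi_n^+).$$

*Steps outside the box.* Let $\chi\notin\Omega$. By (21),
$$\chi_i^+-\chi_i=\chi_{i+1}+O(\gamma^{r_i-2})\quad(i<n),\qquad\chi_n^+-\chi_n=w+U+g_n.$$
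Since $(U,N)\in H(\chi)$, it follows that $\gamma\eta=f+O(1/\gamma)$ with $f\in\mathcal F(\hat\zeta)$. By (5) and (25), the increment of $V$ is at most $-1+C/\gamma$.

Where $\Psi(\zeta)\ne0$, we have $|w|=\gamma$ and $|U|\le|w|/2$. Thus $\chi_n^+-\chi_n$ has the sign of $w$, and $G_1\le0$. Moreover,
$$|G_2|\le CR^{-3}\gamma^{-1}\min\{\gamma^2,R^5\}\le CR^{-1/2}.$$
The total is at most $-1/2$ for large $R$.

*Steps inside the box.* Let $\chi\in\Omega$ and $w>R^5$; negative $w$ is symmetric. Then $\|\chi\|\le CR^{5/2}$, so $\gamma=w$, $\Psi(\zeta)=V(0,1)$ and $\hat\zeta=(0,1)+O(R^{-5})$. By (23), the first $n$ components of $\gamma\eta$ are $O(1)$, and the last is $N+\delta=O(R^2)$. Hence (25) gives
$$V(\zeta^+)-V(\zeta)=V(0,1)N+O(1)=V(0,1)R^{-3}U+O(R),$$
and $|G_2|\le CR^{-3}(R^2/\gamma)R^5\le C/R$.

Next, $\chi_n^+\ge\chi_n+R^5+U+g_n$. Both this lower bound and $\chi_n$ lie in the linear range of the nondecreasing function $S$. Therefore
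$$G_1\le-V(0,1)R^{-3}(R^5+U+g_n).$$
The terms in $U$ cancel. The total is at most $-V(0,1)R^2+O(R)$, which is below $-1/2$ for large $R$. ∎

### 5.4. Proof of the accuracy bounds

*Proof of Theorem 2.* By Lemma 9 and $|\widetilde V-V|\le CR^2$, every solution enters $\mathcal C$ within $2V(\zeta_0)+CR^2$ steps. Lemma 8 and $TV(\zeta_0)=V(\hat x_0,v_0+\phi(0))$ then give (i).

For (ii), let $E'$ be the bound $E$ formed with $\Delta'+\nu'$. For $k\ge k_0$, (22) gives $|w_{k+1}-\xi_{n,k+1}|\le E'$. By (10), $w_{k+2}=w_{k+1}-\xi_{n,k+1}+\delta_{k+1}$. Hence $|w_k|\le2E'$ and $|\xi_{n,k}|\le3E'$ for $k\ge k_0+2$, and
$$|\xi_{i,k}|\le(n+2)E'\qquad(k\ge k_0+n+1).$$
Thus $\chi_k$ and $w_k+U$ are bounded by $E'$ times a constant depending on $n$. This bounds the samples of $x$. On $[t_k,t_{k+1})$,
$$u+\phi=T(w_k+U)+\phi(t)-\phi(t_k),$$
which bounds $u+\phi$. Integrating (1) over one interval gives the bounds between the samples.

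Let $n=2$ and $\nu'=0$, and scale to $T=1$. Then $\xi_1=x_1-x_2/2$ and $\xi_2=x_1+x_2/2$. With $\tilde\phi_k=\int_0^1(\frac32-t)\phi(k+t)\,\mathrm dt$, the law (10) gives, for $k\ge k_0$,
$$\xi_{2,k+1}=v_{k+1}+\tilde\phi_k,\qquad v_{k+2}=-\tilde\phi_k,\qquad\xi_{1,k+1}=\xi_{2,k}+\int_0^1(\tfrac12-t)\phi(k+t)\,\mathrm dt.$$
For $k\ge k_0+3$, adding the two coordinates yields
$$2x_{1,k}=\int_0^1(2-2t)\phi(k-1+t)\,\mathrm dt-\tilde\phi_{k-3}.$$
This is a difference of two averages of $\phi$ with nonnegative weights over disjoint intervals. Their centers of mass are $23/12$ apart, so $|x_{1,k}|\le\frac{23}{24}\Delta'$.

For (iii), finite-step convergence is the case $E'=0$. Near the origin, the loop is linear and, by the computation above, nilpotent. It is therefore Lyapunov stable. ∎

## 6. Model errors and measurement noise

This section proves Theorem 3 and Corollary 4 by a scaling argument in the manner of Levant (2005). The additional point is that the box does not shrink to the origin of (4), but to the whole $w$-axis, where (9) need not agree with $H$.

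Let $V$ satisfy (5) for $\beta H$. Interpolate $v_k$ linearly, with $v=v_0$ for $t<0$, and put $\tilde u=u-v$, $w=\beta v+\phi$ and $\zeta=(x,w)$. The law (9) is bounded on $\Omega$. Hence, with constants that now depend on $R$, we have $|\dot v|\le C$ and
$$|\tilde u(t)|\le C\bigl(\|x(t_k)\|+\tau\bigr)\le C_0\bigl(V(\zeta(t_k))+\tau\bigr)\qquad(t_k\le t<t_{k+1}). \tag{26}$$
Say that the loop has *size at most $\lambda$* at a sampling instant $t_0$ if
$$V(\zeta(t_0))\le\lambda,\qquad|\tilde u(s)|\le3C_0\lambda\,e^{(t_0-s)/\tau}\quad(s<t_0).$$

**Lemma 10 (Limits of sampled solutions).** Consider a sequence of loops satisfying (12) with $\tau\to0$, each of size at most $1$ at a sampling instant, which is shifted to $t=0$. Along a subsequence, $\zeta$ converges uniformly on $[0,2]$. The limit satisfies (4) for $\beta H$ at almost every time at which it is nonzero, and $V(\zeta(t))\le\max\{1-t,0\}$.

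*Proof.* Stop each solution when $V$ first reaches $2$, or else at $t=2$, and continue it as a constant. Before the stopping time, $|\tilde u|\le3C_0$ by (26), and (12) gives
$$\dot x_n=w+\mu*\tilde u+O(\tau),\qquad\dot w=\beta\dot v+\dot\phi,\qquad|\mu*\tilde u|\le3C_0M_0.$$
Since $\int_{t-s}^t|\tilde u|\le3C_0\tau e^{s/\tau}$, the integrals of $\mu*\tilde u$ and $\beta\tilde u$ over any subinterval differ by $O(\tau)$.

The solutions are uniformly Lipschitz. Pass to a subsequence along which they converge uniformly, the stopping times converge, and $(\tilde u,\dot v,\dot\phi)$ converges weakly to $(\kappa,\psi,\delta)$. Up to the limiting stopping time,
$$\dot x_i=x_{i+1}\quad(i<n),\qquad\dot x_n=w+\beta\kappa,\qquad\dot w=\beta\psi+\delta,\qquad|\delta|\le\Delta.$$

Near a time at which the limit has $x\ne0$, the samples eventually lie outside the box. There $(\tilde u,\dot v)$ is within $O(\tau)$ of $H(\hat x_k)$. As $H$ is upper semicontinuous with compact convex values, $(\kappa,\psi)\in H(x)$ almost everywhere on $\{x\ne0\}$ (Aubin and Cellina, 1984, Section 1.4).

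On $\{x=0\}$, (26) gives $\kappa=0$, and $\dot x_n=0$ almost everywhere. Hence $w=0$ almost everywhere on this set. The limit thus spends zero time on the $w$-axis outside the origin, which proves the inclusion.

The bound on $V$ follows from (5). It shows that eventually no solution is stopped before $t=2$. ∎

*Proof of Theorem 3.* The loop is invariant under the simultaneous scaling of $t$, $T$, $\tau$, $u$, $v$ and $\phi$ by $\lambda^{-1}$ and of $x$ by $D(\lambda)^{-1}$. Arguing by contradiction, Lemma 10 therefore gives $L\ge4$ with the following property. If the size at $t_0$ is at most $\lambda$ and $\lambda\ge L\tau$, then
$$V\le2\lambda\ \text{ on }[t_0,t_0+2\lambda],\qquad V\le\lambda/2\ \text{ on }[t_0+\lambda,t_0+2\lambda].$$

At the last sampling instant $t_1\le t_0+2\lambda$, the size is then at most $\lambda/2$. Indeed, (26) gives the required bound on $\tilde u(s)$ for $s\ge t_0+\lambda+\tau$. For earlier $s$, we have $|\tilde u(s)|\le3C_0\lambda\max\{1,e^{(t_0-s)/\tau}\}$, and $e^{(t_1-s)/\tau}$ is at least twice this maximum.

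The initial size is finite, so finitely many repetitions bring it to at most $L\tau$. Repeating the argument with $\lambda=L\tau$ gives $V\le2L\tau$ from then on, and hence $|x_i|\le C\tau^{r_i}$. ∎

*Proof of Corollary 4.* Scale so that $V(\zeta(0))\le1$; then $\Theta\le1$ by (5). Apply Lemma 10 with $\tau=T$ and the unit mass at zero as $\mu$. Every limit solves (4) until it reaches zero and stays there afterwards, so it vanishes at $\Theta$. The state at the last sampling instant not after $\Theta$ therefore tends to zero with $T$. The bound (11), applied from this instant, gives the claim. ∎

## 7. Conclusions

Continuous-time stability does not suffice for the implicit PID-like controller. For some stabilizing gains and a disturbance slope close to $k_3$, its sliding mode is missed at every sampling time, and its error constant is unbounded over these gains. Some hypothesis beyond stability, such as the convex certificate used so far, is therefore needed for that scheme.

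Continuous-time stability does suffice for the existence of a proper discretization. For integrator chains of any length with full state measurement, every stabilizing controller of the form (2) has one with the same gains and a single controller state. Its accuracy constants depend only on the relative degree, and it keeps the homogeneous error orders under model errors. The bound on its parameter is not explicit, and finding small admissible values for particular controllers remains open.
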